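# Lower Bounds and a Matching Algorithm for Small Hitting Sets of Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider hitting $n$ axis-parallel boxes in $\mathbb R^d$, for fixed $d\ge2$, with as few as possible of $m$ given points. Let $\kappa$ be the optimum. Agarwal, Ezra and Sharir obtain an approximation factor of $O(\log\kappa)$, or $O(\log\log\kappa)$ for $d\le3$, in near-linear time plus a polynomial in $\kappa$. We ask how small the factor can be when this polynomial is replaced by an arbitrary computable function $f(\kappa)$.

(i) If, as in their algorithm, the points and the boxes are handled by two procedures that exchange messages, then factor $d-\varepsilon$ requires $\Omega(m)$ bits of messages, even when $\kappa$ is bounded by a constant. This bound is unconditional.

(ii) In the plane, no deterministic algorithm of any form achieves factor $2-\varepsilon$ in $f(\kappa)(m+n)^{O(1)}$ time, unless $\mathrm{FPT}=\mathrm W[1]$.

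(iii) Both factors are tight. Factor $d$ can be achieved deterministically in $O((m+n)\log^2(m+n))+f(\kappa)$ time, by exchanging $f(\kappa)\log m$ points and boxes.

## 1 Introduction

Let $X$ be a set of $m\ge2$ points and $\mathcal R$ a set of $n$ closed axis-parallel boxes in $\mathbb R^d$, each containing a point of $X$. A *hitting set* is a subset of $X$ that meets every box of $\mathcal R$, and $\kappa$ is the smallest size of such a set. The dimension $d$ is a constant. We write $[a]=\{1,\dots,a\}$, and $O^*(\cdot)$ hides factors polylogarithmic in $m+n$.

Agarwal, Ezra and Sharir [1, Theorem 5.4] find a hitting set of size $O(\kappa\log\kappa)$, or $O(\kappa\log\log\kappa)$ for $d=2,3$, in expected time $O^*(m+n+\kappa^{d+1})$. Their algorithm implements the reweighting method of Clarkson [9] and of Brönnimann and Goodrich [6], and it has two parts. A *generator*, which knows $X$, proposes small sets of points. A *verifier*, which knows $\mathcal R$, accepts a proposal or returns a *witness* box that the proposal misses. The two parts exchange only $O^*(\kappa^2)$ points and boxes in expectation.

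This algorithm is designed for small $\kappa$, which suggests paying more in terms of $\kappa$ in return for a better factor. We study how much can be gained in this way, both for unrestricted algorithms and for algorithms with the same two-part structure.

A *separated scheme* is a protocol between a party that knows only $X$ and a party that knows only $\mathcal R$, at the end of which the first party outputs a subset of $X$. The messages are arbitrary. Both parties have unlimited computing power and may share random bits.

**Previous results.** Agarwal and Pan [2] removed the additive polynomial in $\kappa$ for several range spaces. Their factors, like those of [1], come from bounds on $\varepsilon$-nets, such as that of Aronov, Ezra and Sharir [3]. Pach and Tardos [15] showed that the net bounds for boxes are tight, so smaller nets cannot give a constant factor, even in the plane.

In time $f(\kappa)(m+n)^{O(1)}$, the maximum-coverage schemes of [4, 5] find $\kappa$ points that hit all but an arbitrarily small constant fraction of the boxes. They do not give a hitting set.

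The strongest earlier lower bound that we know for this running time in the plane is due to Chu *et al.* [8]. They rule out factor $5/4-\varepsilon$ for stabbing rectangles with axis-parallel lines, unless $\mathrm{FPT}=\mathrm W[1]$. Their problem is a special case of ours: represent the vertical and the horizontal lines by two of the tracks defined in Section 2.

**Our results.** Table 1 summarizes the bounds, which hold for every fixed $\varepsilon>0$.

| *algorithms* | *dimension* | *impossible* | *achievable* |
|---|---|---|---|
| separated schemes exchanging $f(\kappa)\cdot o(m)$ bits | $d\ge2$ | $d-\varepsilon$ (Theorem 3.2) | $d$ (Theorem 5.3) |
| deterministic, time $f(\kappa)(m+n)^{O(1)}$ | $d=2$ | $2-\varepsilon$, unless $\mathrm{FPT}=\mathrm W[1]$ (Theorem 4.3) | $2$ (Theorem 5.3) |

Table 1. Optimal factors. In the first row, coordinates have $O(\log m)$ bits.

Both lower bounds use a labeled point set, built in Section 2, in which every dense subset contains a prescribed configuration that a box can cut out. Section 3 combines this set with a cake-cutting argument, and Section 4 uses it to lay out crossing wires.

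Section 5 gives the algorithm. It replaces weights on points by a distribution on entire candidate solutions, and it replaces the $\varepsilon$-net by at most $d\kappa$ points obtained from Ramsey's theorem. The resulting function $f$ is very large, so the algorithm serves to identify the optimal factor and is not meant to be practical.

## 2 Isolated Patterns and Tracks

**Patterns.** Let $d\ge2$, and let $x_c(p)$ denote the $c$th coordinate of $p$. A finite set is *generic* if no two of its points agree in any coordinate. A *pattern* is a generic set $Q=(q_1,\dots,q_r)$. A sequence $(p_1,\dots,p_r)$ is a *copy* of $Q$ if
$$x_c(p_i)<x_c(p_j)\iff x_c(q_i)<x_c(q_j)\qquad\text{for all } c,i,j.$$
A subset of $P$ is *isolated* in $P$ if its closed bounding box contains no other point of $P$.

The next proof exposes coordinates digit by digit and takes a union bound over all subsets. This method is due to Chen, Pach, Szegedy and Tardos [7]; see also [15], and [17] for related results in higher dimensions. We need, in addition, to control the shape and the labels of the isolated set.

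**Lemma 2.1.** *Given a pattern $Q$ of size $r$, an integer $K\ge1$ and a rational $\delta\in(0,1)$, one can compute a generic set $P\subset\mathbb Z^d$ and a labeling $\lambda:P\to[K]$ with the following property. For every $S\subseteq P$ with $|S|\ge\delta|P|$ there is a set $\Lambda\subseteq[K]$, with $|\Lambda|\ge\delta K/8$, such that for each $(\lambda_1,\dots,\lambda_r)\in\Lambda^r$ the set $S$ contains a copy $(p_1,\dots,p_r)$ of $Q$ that is isolated in $P$ and has $\lambda(p_i)=\lambda_i$ for all $i$.*

*Proof.* The property is decidable, so it suffices to prove existence. We may assume that $Q\subseteq[r]^d$ and $x_1(q_i)=i$.

Call a sequence of $a$ labels *balanced* if no label occurs more than $2a/K$ times. Choose $a$ so large that $a$ independent uniform labels are balanced with probability at least $1-\delta/8$. Put
$$\beta=\delta2^{-K-1},\qquad b=\lceil2r/\beta\rceil,\qquad g=ab,\qquad k=g^J,$$
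where $J$ is chosen below. For $r<i\le g$, set $q_i=(i,\dots,i)$.

We give each $z\in[k]$ digits $e_1(z),\dots,e_J(z)\in[g]$ in $J$ rounds. In round $t$, a *strip* is a class of elements that have the same first $t-1$ digits. It has $g^{J-t+1}$ elements. Cut each strip, in increasing order, into *groups* of $g$ consecutive elements. In each group, assign the $t$th digits by an independent uniformly random bijection onto $[g]$. Over all rounds there are $\Gamma=Jk/g$ groups.

Identify $z$ with the point whose coordinates are
$$x_1(z)=z,\qquad x_c(z)=\sum_{t=1}^J\bigl(x_c(q_{e_t(z)})-1\bigr)g^{J-t}\quad(c\ge2).$$
The digit strings are distinct, so these points form a generic set $P$. Choose the labels uniformly, independently of each other and of the digits.

Suppose that elements $z_1<\dots<z_r$ of a group of round $t$ receive the digits $1,\dots,r$, in this order. They then form a copy of $Q$. Let $z$ lie in their bounding box. Its second coordinate shows that $z$ is in the same strip and that $e_t(z)\le r$. Its first coordinate then shows that $z$ is in the same group. So $z$ is one of the $z_i$, and the copy is isolated.

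Fix the labels, a set $S\subseteq[k]$, and a sequence $(\lambda_1,\dots,\lambda_r)$. Call a group *eligible* if it contains elements $z_1<\dots<z_r$ of $S$ with these labels. It *succeeds* if some such elements receive the digits $1,\dots,r$. Reveal the bijections one at a time, round by round. Eligibility is known before a group's bijection is drawn, and an eligible group succeeds with conditional probability at least $g^{-r}$. Hence the probability that, for some $S$ and some label sequence, at least $\beta\Gamma/2$ groups are eligible and none succeeds is at most
$$2^kK^r\exp\bigl(-\beta Jk/(2g^{r+1})\bigr).$$
This is less than $1/2$ for large $J$.

Cut every group into $b$ *runs* of $a$ consecutive elements. By Markov's inequality, with probability at least $1/2$ the fraction of unbalanced runs is at most $\delta/4$. Fix an outcome in which this holds and the event of the previous paragraph does not occur.

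Let $|S|\ge\delta k$. The runs of each round partition $P$, so at least a $3\delta/4$ fraction of all runs contain $\delta a/4$ or more elements of $S$. At least a $\delta/2$ fraction of all runs are also balanced, and in each of these the elements of $S$ carry at least $\delta K/8$ distinct labels. Thus some set $\Lambda$, with $|\Lambda|\ge\delta K/8$, is the set of labels of $S$ in at least a $\beta$ fraction of all runs.

Since $r/b\le\beta/2$, at least $\beta\Gamma/2$ groups contain $r$ such runs. These groups are eligible for every sequence in $\Lambda^r$. Hence, for each such sequence, some group succeeds. □

**Tracks.** Let $P\subset\mathbb Z^d$ be generic and let $\ell\ge2$. For $p\in P$ and $v\in[\ell]$, put
$$p\langle v\rangle=(\ell+1)p+(v,\dots,v).$$
These $\ell$ points form the *track* of $p$, and $v$ is the *value* of $p\langle v\rangle$.

**Lemma 2.2.** *Let $C$ be isolated in $P$, with $|C|\ge2$. Let $a_c$ and $b_c$ be the points of $C$ with the smallest and the largest $c$th coordinate. For any integers $s_c,t_c\in[0,\ell+1]$, the box*
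$$\prod_{c=1}^d\bigl[(\ell+1)x_c(a_c)+s_c,\ (\ell+1)x_c(b_c)+t_c\bigr]$$
*contains $p\langle v\rangle$ if and only if $p\in C$, $v\ge s_c$ whenever $p=a_c$, and $v\le t_c$ whenever $p=b_c$.*

*Proof.* If $p\ne p'$ and $0\le s\le\ell+1$, then $x_c(p\langle v\rangle)-(\ell+1)x_c(p')-s$ has the same sign as $x_c(p)-x_c(p')$. A point $p\notin C$ lies outside the bounding box of $C$, so its entire track is excluded. For $p\in C$, only the facets defined by $p$ itself can exclude $p\langle v\rangle$. □

## 3 An Unconditional Lower Bound for Separated Schemes

We begin with a discrete form of the moving-knife procedure of Dubins and Spanier [11]. Intervals are sets of consecutive integers and may be empty.

**Lemma 3.1.** *Let $A_1,\dots,A_d\subseteq[\ell]$ have at most $d-1$ elements each. There are intervals $I_j\subseteq[\ell]\setminus A_j$ whose union omits at most $d-1$ elements of $[\ell]$, all belonging to $\bigcup_jA_j$.*

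*Proof.* We prove the analogous statement for $h$ sets, each having at most $h-1$ elements in an interval $I=[s,\ell]$, by induction on $h$. If some $A_j$ is disjoint from $I$, take $I_j=I$ and leave the other intervals empty. This covers the case $h=1$.

Otherwise choose $j$ to maximize $u=\min(A_j\cap I)$. Take $I_j=[s,u-1]$ and omit $u$. Each of the other $h-1$ sets has at most $h-2$ elements in $[u+1,\ell]$, so induction applies. □

**The construction.** Fix a rational $\varepsilon\in(0,1)$. Let $Q=(q_1,\dots,q_d)$ be a pattern in which $q_j$ has the largest $j$th coordinate and the smallest $(j+1)$st coordinate, with indices taken modulo $d$. Apply Lemma 2.1 with $K=1$ and $\delta=\varepsilon/d$. The size $k$ of the resulting set $P$ depends only on $d$ and $\varepsilon$.

Let $(p_1,\dots,p_d)$ be an isolated copy of $Q$ and let $I_1,\dots,I_d\subseteq[\ell]$ be intervals. Each $p_j$ defines exactly one lower and one upper facet. So Lemma 2.2 gives a box whose intersection with the tracks is exactly
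$$\{p_j\langle v\rangle: j\in[d],\ v\in I_j\}.\tag{1}$$

We reduce from set disjointness. Two parties hold sets $U,V\subseteq[\ell-d]$. Deciding whether $U\cap V=\emptyset$, with success probability $2/3$, requires $\Omega(\ell)$ bits of communication [12, 16].

Let $Z=\{\ell-d+1,\dots,\ell\}$. The first party forms
$$X=\{p\langle v\rangle:p\in P,\ v\in U\cup Z\}.$$
The second party forms $\mathcal R$. It contains a box as in (1) for every isolated copy of $Q$ and every choice of intervals whose union contains $V$ and omits at most $d-1$ elements of $[\ell]$.

**The gap.** Since $|Z|=d$, the points with values in $Z$ hit every box. Thus $\kappa\le dk$ in all cases. If $v\in U\cap V$, then the points of value $v$ hit every box, and $\kappa\le k$.

Now suppose that $U\cap V=\emptyset$, and let $H\subseteq X$ have at most $(d-\varepsilon)k$ points. At least $\varepsilon k/d$ tracks contain at most $d-1$ points of $H$. By Lemma 2.1, some $d$ of these tracks belong to an isolated copy $(p_1,\dots,p_d)$ of $Q$.

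Apply Lemma 3.1 to the sets $A_j=\{v:p_j\langle v\rangle\in H\}$. The omitted elements lie in $U\cup Z$, so the intervals cover $V$. The corresponding box is therefore in $\mathcal R$, and $H$ misses it. Hence $\kappa>(d-\varepsilon)k$.

Comparing the size of a $(d-\varepsilon)$-approximate hitting set with $(d-\varepsilon)k$ thus decides disjointness. Taking $\ell=\lfloor m/k\rfloor$ gives the following.

**Theorem 3.2.** *Fix $d\ge2$ and $\varepsilon>0$. Any separated scheme that returns a hitting set of size at most $(d-\varepsilon)\kappa$ with probability at least $2/3$ exchanges $\Omega(m)$ bits in the worst case. This holds for instances with at most $m$ points, $m^{O(1)}$ boxes, integer coordinates of magnitude $O(m)$, and $\kappa=O(1)$. The constants depend only on $d$ and $\varepsilon$.*

**Remarks.** (i) Sending all of $X$ takes $O(m\log m)$ bits and allows an exact solution. So, up to a logarithm, factor $d-\varepsilon$ needs as much communication as factor $1$.

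(ii) Suppose that $X$ and $\mathcal R$ are preprocessed independently, in unlimited time, into two data structures with $w$-bit cells and addresses. The parties can simulate a probe with $O(w)$ bits, so factor $d-\varepsilon$ needs $\Omega(m/w)$ probes. Similarly, an algorithm making $t$ passes over the input needs $\Omega(m/t)$ bits of memory.

## 4 Rectangles in the Plane

We now drop the restriction to separated schemes. We use a theorem of Lin [13]. For every constant $c\ge1$, unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm running in time $f(K)|G|^{O(1)}$, with $f$ computable, distinguishes graphs $G$ with clique number at least $K$ from those with clique number less than $K/c$.

Fix a rational $\varepsilon\in(0,1)$ and take $c=8/\varepsilon$. Let $G$ have vertex set $[\ell]$, and put $h=\lceil\varepsilon K/8\rceil$. We may assume that $\ell,h\ge2$.

**Wires and crosses.** A pair of points is *descending* if one is above and to the left of the other. A *cross* is a set of four points whose leftmost, rightmost, lowest and highest points are distinct. We denote them by $p_L,p_R,p_B,p_T$. We need a pattern $Q$ that is partitioned into $h$ sequences, called *wires*, with two properties.

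1. Any two consecutive points of a wire form a descending pair that is isolated in $Q$.
2. For any two wires there is a cross, isolated in $Q$, with $p_L,p_R$ on one wire and $p_B,p_T$ on the other.

Take $h$ lines with distinct negative slopes, no three of them concurrent. Center a small axis-parallel rectangle at each crossing, with the slope of its descending diagonal strictly between the slopes of the two lines. Make these rectangles pairwise disjoint, and so small that none meets a third line.

The flatter line passes through the left and right sides of such a rectangle, and the steeper line through its top and bottom. Put these four boundary points in $Q$. They form an isolated cross, and the two points on each line form an isolated descending pair.

The segment of a line between two consecutive rectangles is at positive distance from all other lines. Subdivide it so finely that the bounding box of any two consecutive points avoids those lines, and add the subdivision points to $Q$. They lie outside all the small rectangles.

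The points on each line form a wire. A small perturbation makes $Q$ generic and preserves both properties. The properties depend only on the coordinate orders, so such a pattern can be computed from $h$ by exhaustive search.

**The instance.** Apply Lemma 2.1 to $Q$, with $K$ labels and $\delta=\varepsilon$. Put $k=|P|$, which is a computable function of $K$. Let $X$ be the union of all the tracks. The set $\mathcal R$ has three kinds of rectangles; the last two exist by Lemma 2.2.

(a) For each $p\in P$, take the bounding box of its track.

(b) Let $p,p'$ be an isolated descending pair with equal labels. For each ordered partition $(I,I')$ of $[\ell]$ into two intervals, take a rectangle containing exactly the points $p\langle v\rangle$ with $v\in I$ and the points $p'\langle v\rangle$ with $v\in I'$.

(c) Consider an isolated cross with $\lambda(p_L)=\lambda(p_R)\ne\lambda(p_B)=\lambda(p_T)$. For each ordered pair $(u,w)$ of equal or nonadjacent vertices of $G$, take a rectangle containing exactly the points
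$$p_L\langle v\rangle\ (v>u),\qquad p_R\langle v\rangle\ (v<u),\qquad p_B\langle v\rangle\ (v>w),\qquad p_T\langle v\rangle\ (v<w).$$

There are $k\ell$ points and $O(k^4\ell^2)$ rectangles. Each rectangle contains a point of $X$.

**Lemma 4.1.** *If $G$ has a clique of size $K$, then $\kappa=k$.*

*Proof.* The rectangles (a) are disjoint, so $\kappa\ge k$. Given a clique $v_1,\dots,v_K$, choose $p\langle v_{\lambda(p)}\rangle$ for every $p\in P$. This hits the rectangles (a) and (b). It misses a rectangle (c) only if $u=v_i$ and $w=v_j$ for two different labels $i,j$. That is impossible, because $v_i$ and $v_j$ are distinct and adjacent. □

**Lemma 4.2.** *If $\kappa\le(2-\varepsilon)k$, then $G$ has a clique of size $h$.*

*Proof.* An optimal hitting set $H$ meets every track. Let $S$ be the set of $p\in P$ whose track contains exactly one point of $H$, and let $v(p)$ be the value of that point. Since $|H|\ge2k-|S|$, we have $|S|\ge\varepsilon k$.

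The set $\Lambda$ of Lemma 2.1 has at least $h$ labels. So $S$ contains an isolated copy of $Q$ in which each wire carries a single label and different wires carry different labels. Every isolated subset of $Q$ corresponds to a subset of the copy that is isolated in $P$.

Let $p,p'$ be consecutive on a wire. If $v(p)\ne v(p')$, there is a partition with $v(p)\in I'$ and $v(p')\in I$, and $H$ misses its rectangle (b). Hence all points of a wire have the same value.

If the values $u,w$ of two wires were equal or nonadjacent, $H$ would miss a rectangle (c) at their cross. So the $h$ values form a clique. □

Suppose that a $(2-\varepsilon)$-approximation algorithm runs in time $f(\kappa)(m+n)^{O(1)}$. Run it on this instance for the time that it is allowed when $\kappa=k$, and accept if it returns a hitting set of size at most $(2-\varepsilon)k$. By Lemmas 4.1 and 4.2, this solves Lin's gap problem.

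**Theorem 4.3.** *Unless $\mathrm{FPT}=\mathrm W[1]$, for no fixed $\varepsilon>0$ and computable $f$ is there a deterministic $f(\kappa)(m+n)^{O(1)}$-time algorithm that computes a hitting set of size at most $(2-\varepsilon)\kappa$ for points and axis-parallel rectangles in the plane.*

## 5 A Matching Algorithm

A tuple of points *misses* a box if none of its points lies in the box. Our algorithm keeps track of the $k$-tuples that hit all witnesses seen so far. It proposes at most $dk$ points such that any new witness eliminates a fraction of these tuples that depends only on $d$ and $k$. We first show that such a proposal exists.

**Homogeneous sequences.** Consider $k$-tuples $T_s=(p_1(s),\dots,p_k(s))$, indexed by *times* $s\in[L]$. The sequence is *homogeneous* if, for all $c,i,j$, the sign of
$$x_c(p_i(s))-x_c(p_j(t))$$
is the same for all $s<t$. In particular, each coordinate of each $p_i$ is strictly increasing, strictly decreasing or constant in time. Put
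$$\Delta=4d+6,\qquad L=\Delta(dk+1).$$

**Lemma 5.1.** *In a homogeneous sequence of $L$ tuples one can choose a set $H$ of at most $dk$ points such that every closed box disjoint from $H$ is missed by at least $2d+1$ of the tuples.*

The idea is to sample each $p_i$ once in each of $d$ time windows. A box that avoids the samples, but meets nearly all the tuples, must spend two facets on every window. We stagger the sampling times so that one particular facet cannot be used in this way.

*Proof.* Renumber the indices as follows. First list those $i$ for which $x_1(p_i(\cdot))$ is decreasing or constant, in increasing order of $x_1(p_i(2))$. Then list the others, in decreasing order of $x_1(p_i(2))$. Break ties arbitrarily. Define
$$\tau(w,i)=\Delta\bigl((w-1)k+i\bigr),\qquad H=\{p_i(\tau(w,i)):w\in[d],\ i\in[k]\}.$$
Suppose, for a contradiction, that a box $B$ is disjoint from $H$ and is missed by at most $2d$ tuples.

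*Events.* The box $B$ is the intersection of $2d$ halfspaces, which we call its *sides*. Index $i$ *enters* a side $F$ at time $\sigma$ if $p_i(\sigma)\notin F$ and $p_i(\sigma+1)\in F$. It *leaves* $F$ at time $\sigma$ in the reverse situation. We call these *events* of $F$, and we consider only events with $2\le\sigma\le L-2$. By monotonicity, an index has at most one event with each side.

By homogeneity, there are no $s<t$ and $s'<t'$ such that
$$p_i(s)\in F,\quad p_j(t)\notin F,\quad p_i(s')\notin F,\quad p_j(t')\in F.\tag{2}$$
This has two consequences.

* All events of $F$ are of the same kind. If $i$ enters $F$ and $j$ leaves it, then (2) holds with $(s,t)=(L-1,L)$ and $(s',t')=(1,2)$.
* Any two events of $F$ differ in time by at most $1$. If $i$ has its event at time $\sigma$ and $j$ at time $\sigma+2$ or later, then (2) holds for the pairs $(\sigma+1,\sigma+2)$ and $(1,L)$, in one order or the other.

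*Windows.* Among any $2d+1$ consecutive tuples, one meets $B$. For each $w\in[d]$, choose times
$$s_w\in[\tau(w,1)-2d-1,\ \tau(w,1)-1],\qquad s'_w\in[\tau(w,k)+1,\ \tau(w,k)+2d+1]$$
and indices $i_w,j_w$ such that $p_{i_w}(s_w)\in B$ and $p_{j_w}(s'_w)\in B$. The *windows* $[s_w,s'_w]$ lie in $[2,L-2]$, and any two of them are at distance at least $4$.

Since $B\cap H=\emptyset$, index $i_w$ leaves a side $F_w^-$ at a time $\sigma_w^-$, and index $j_w$ enters a side $F_w^+$ at a time $\sigma_w^+$, where
$$s_w\le\sigma_w^-<\tau(w,i_w),\qquad \tau(w,j_w)\le\sigma_w^+<s'_w.\tag{3}$$
By the two consequences above, the $2d$ sides $F_w^\pm$ are distinct, so they are all the sides of $B$. Therefore:

$(*)$ In window $w$, every leaving event has time at most $\sigma_w^-+1$, and every entering event has time at least $\sigma_w^+-1$.

*The lower side of the first axis.* Let $F$ be the side of the form $\{x_1\ge a\}$. Fix the $w$ for which $F\in\{F_w^-,F_w^+\}$, and write $i=i_w$, $j=j_w$. We claim that $i<j$.

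If $F=F_w^+$, then $x_1(p_j(\cdot))$ is increasing. Also $p_i(s_w)\in F$, $p_j(\sigma_w^+)\notin F$, and $s_w<\sigma_w^+$. Homogeneity gives
$$x_1(p_i(2))>x_1(p_j(3))>x_1(p_j(2)),$$
so $i$ precedes $j$ in our numbering.

If $F=F_w^-$, then $x_1(p_i(\cdot))$ is decreasing. Also $p_i(\sigma_w^-+1)\notin F$, $p_j(s'_w)\in F$, and $\sigma_w^-+1<s'_w$. Homogeneity gives
$$x_1(p_j(2))>x_1(p_i(1))>x_1(p_i(2)),$$
and again $i$ precedes $j$.

It follows from (3) that $\sigma_w^+-\sigma_w^->\Delta$. Let $\sigma_w^-+2\le t\le\sigma_w^+-1$, and suppose that $p_h(t)\in B$ for some $h$. Since $p_h(\tau(w,h))\notin B$, index $h$ has an event in window $w$. It either enters a side at a time at most $t-1$, or leaves a side at a time at least $t$. Both cases contradict $(*)$.

So $T_t$ misses $B$ for all these times $t$. There are at least $\Delta-1>2d$ of them, a contradiction. □

**Arbitrary distributions.** We pass to a general distribution by Ramsey's theorem and a sampling argument in the style of Clarkson and Shor [10].

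**Lemma 5.2.** *There is a computable $\eta=\eta(d,k)>0$ with the following property. For every finitely supported distribution $\mu$ on $k$-tuples of points of $\mathbb R^d$, there is a set $H$ of at most $dk$ points, taken from tuples in the support, such that every closed box disjoint from $H$ is missed by a $\mu$-random tuple with probability at least $\eta$.*

*Proof.* There are at most $3^{dk^2}$ possible lists of signs for an ordered pair of tuples. By Ramsey's theorem, there is a computable $M$ such that every sequence of $M$ tuples has a homogeneous subsequence of length $L$. Put $\eta=1/(2M(Mk)^{2d})$. Call a box *light* if a random tuple misses it with probability less than $\eta$.

Draw $M$ tuples independently from $\mu$. Let $\mathcal B_j$ be the family of open boxes in which each of the $2d$ bounds is either infinite or the corresponding coordinate of a point in a sampled tuple other than the $j$th. This family has at most $(Mk)^{2d}$ members and is independent of the $j$th tuple. By a union bound, we can fix a sample in which, for every $j$, the $j$th tuple meets all light members of $\mathcal B_j$.

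Apply Lemma 5.1 to a homogeneous subsequence, obtaining $H$. A closed box $B$ disjoint from $H$ is missed by some $2d+1$ sampled tuples. Enlarge $B$ slightly to an open box that these tuples still miss. Then push its facets outward, one at a time, until each reaches infinity or is stopped by a point of these tuples. Call the result $B'$.

At most $2d$ tuples are needed to specify the bounds of $B'$. So one of the $2d+1$ tuples, say the $j$th tuple of the sample, satisfies $B'\in\mathcal B_j$. That tuple misses $B'$, so $B'$ is not light. Since $B\subseteq B'$, neither is $B$. □

**The algorithm.** We use the elimination strategy behind the halving algorithm of learning theory [14]. For $k=1,2,\dots$, start with an empty witness set $\mathcal W$. Let $\mathcal V\subseteq X^k$ be the set of tuples that hit every box of $\mathcal W$; we never list it. Put $t=\lceil8dk/\eta\rceil$, and repeat the following phase.

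I. Partition $X$ into *classes* according to the boxes of $\mathcal W$ that contain each point. There are at most $(4|\mathcal W|+1)^d$ classes.

II. Cut each class $Y$, in $x_1$-order, into at most $t$ consecutive pieces of size at most $\lceil|Y|/t\rceil$. Cut each piece in the same way in $x_2$-order, and continue through $x_d$. Choose a *representative* in each final piece, and let $\hat X$ be the set of representatives.

III. List the tuples in $\hat X^k$ that hit all of $\mathcal W$. If there are none, then $\mathcal V=\emptyset$ and $\kappa>k$, so move on to $k+1$. Otherwise weight each listed tuple by the product of the sizes of its pieces, and normalize. The resulting distribution $\mu$ is that of a uniform tuple of $\mathcal V$ with its points replaced by their representatives.

IV. Find a set $H\subseteq\hat X$ as in Lemma 5.2 by exhaustive search. Only the intersection of a box with $\hat X$ matters, so at most $|\hat X|^{2d}$ boxes need to be tested for each candidate.

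V. Send $H$ to the verifier. If $H$ hits $\mathcal R$, return it. Otherwise add a box of $\mathcal R$ that $H$ misses to $\mathcal W$.

**Number of phases.** When Step II cuts a set $Y'$ along axis $c$, every piece is a singleton or has at most $2|Y'|/t$ points. A halfspace orthogonal to that axis splits at most one of these pieces. Hence, for any box $B$ and any class $Y$, at most $4d|Y|/t$ points of $Y$ disagree with their representatives about membership in $B$.

Membership of a tuple in $\mathcal V$ depends only on the classes of its entries. So each entry of a uniform tuple of $\mathcal V$, conditioned on its class, is uniform in that class. Passing to representatives therefore changes the probability of missing $B$ by at most $4dk/t\le\eta/2$.

It follows that each witness removes at least an $\eta/2$ fraction of $\mathcal V$. Initially $|\mathcal V|=m^k$, so there are $O((k/\eta)\log m)$ phases for each $k$. When $k=\kappa$, an optimal tuple stays in $\mathcal V$, so $\mathcal V$ never becomes empty. The algorithm thus returns a hitting set for some $k\le\kappa$, and this set has at most $d\kappa$ points.

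**Running time.** Put $N=m+n$. With linear-time selection, Steps I and II take $O(tm)$ time per phase. Step V takes $O(kn)$ time. Steps III and IV take time at most a function of $k$ times $(\log m)^{O(k)}$, which is at most a function of $k$ times $m$.

The total is at most $g(\kappa)N\log N$ for a computable $g$. If $g(\kappa)\le\log N$, this is at most $N\log^2N$. Otherwise $N<2^{g(\kappa)}$, and the total is bounded by a function of $\kappa$. Only Step V accesses $\mathcal R$. This proves the following.

**Theorem 5.3.** *For every fixed $d$ there are a computable function $f$ and a deterministic algorithm that, given $m$ points and $n$ axis-parallel boxes in $\mathbb R^d$, computes a hitting set of size at most $d\kappa$ in $O((m+n)\log^2(m+n))+f(\kappa)$ time. The algorithm is a separated scheme that exchanges at most $f(\kappa)\log m$ points and boxes.*

## 6 Conclusions

When the dependence on $\kappa$ is unrestricted, the factor in [1, Theorem 5.4] can be lowered to $d$ while the rest of the running time stays near-linear. No separated scheme with $f(\kappa)\cdot o(m)$ communication achieves a smaller constant. In the plane, no deterministic fixed-parameter algorithm does either, unless $\mathrm{FPT}=\mathrm W[1]$. Two questions are not settled here.

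- What is the best fixed-parameter factor for unrestricted algorithms when $d\ge3$? Our results place it between $2$ and $d$, assuming $\mathrm{FPT}\ne\mathrm W[1]$.
- Can factor $d$ be achieved with $\kappa^{O(1)}\log m$ calls to the verifier? Our use of Ramsey's theorem makes the number of calls doubly exponential in $\kappa^2$.
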